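\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\defn}{:=}
\newcommand{\xpl}{x_{\mathrm{pl}}}
\newcommand{\Mone}{\mathfrak{M}^{(1)}}
\newcommand{\Mtwo}{\mathfrak{M}^{(2)}}
\newcommand{\Mseq}{\mathfrak{M}^{\mathrm{seq}}}
\newcommand{\Mfull}{\mathfrak{M}^{\mathrm{full}}}
\newcommand{\mbar}{\overline{m}}

\begin{document}

\title{One-Shot and Sequential Subspace Methods under Symmetric Convex Constraints: Sharp Exponents for the Value of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


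\maketitle

\begin{abstract}
We study how much a randomized subspace method can gain by adapting its subspace to the responses. The setting is linear regression with Gaussian noise of variance $\sigma^2/n$, prediction loss, an arbitrary data matrix and an arbitrary compact, symmetric, convex constraint. A sequential sketch chooses each direction after seeing the previous measurements, whereas a one-shot sketch fixes all directions in advance. Suppose that a sequential sketch of size $m$ has risk at most $\sigma^2D/n$, where $1\le D\le m$. We show that a one-shot correlated Gaussian sketch of size $\mathcal{O}(m\log m)$ exceeds this level by a factor of at most $D^{1/3}$, and that one of size polynomial in $m$ exceeds it by at most $D^{1/5}$, both up to powers of $\log m$. We prove that neither exponent can be improved. The second is attained with only two rounds of measurements, and it persists against one-shot sketches of size $\exp(D^{o(1)})$. Our main tool is a direct-sum inequality for adaptive linear measurements of a sum of independent signals. The results are information theoretic, and we make no claim of computational efficiency for the general one-shot construction.
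\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{andomized} subspace methods reduce a large estimation problem to a small one by searching only along a few directions. Their accuracy depends on what the directions are allowed to know about the problem. We examine this dependence in the linear model
\begin{align}
\label{eqmodel}
    b = A\xpl + w\,,\qquad w\sim\mathcal{N}\Big(0,\frac{\sigma^2}{n}I_n\Big)\,,\qquad \xpl\in\mathcal{C}\,,
\end{align}
where the data matrix $A\in\real^{n\times d}$ and the convex set $\mathcal{C}\subset\real^d$ are known. Up to an additive constant, the restriction of the least-squares objective to the range of $S\in\real^{d\times m}$ depends on $b$ only through the \emph{right sketch} $S^\top A^\top b$.

Lacotte and Pilanci~\cite{lacotte2020} compared oblivious subspaces with correlated Gaussian subspaces adapted to $A$, and they introduced the minimax risk of estimators based on $S^\top A^\top b$. When $\mathcal{C}$ is the Euclidean ball and the spectrum of $A$ decays polynomially or exponentially, they showed that a sketch whose size is of the order of the statistical dimension $d_s$ attains the optimal rate $\sigma^2d_s/n$. A related result holds for kernel regression~\cite{yang2017}, whereas a single left sketch is sub-optimal~\cite{pilanci2016}. None of these right sketches looks at the responses. Many algorithms do: an iterative subspace method may pick its next directions from the directional derivatives it has already seen. For the Euclidean ball above there is nothing left to gain. For other constraints, such as nuclear norm or group Lasso balls, it is natural to ask whether a subspace drawn in advance can still compete. \emph{We determine the largest possible gain from adapting to the responses, over all data matrices and all symmetric convex constraints, up to logarithmic factors. It is the cube root of the effective number of parameters at nearly equal sketch size, and its fifth root when the subspace drawn in advance may be polynomially larger.}

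The value of adaptive measurements is a classical subject. For deterministic algorithms with exact measurements on a symmetric convex set, adaptivity improves the worst-case error by at most a factor of two~\cite{gal1980,traub1980}. The proof follows the algorithm along the branch where all answers are zero, and it fails for randomized algorithms. Gaps in the noiseless randomized setting were found in~\cite{heinrich2024,kunsch2024}, and general bounds on them are given in~\cite{krieg2025}. These works do not cover stochastic noise.

With noise, much of what is known concerns particular signal classes. For sparse vectors, adaptivity brings logarithmic savings~\cite{indyk2011}, and it cannot bring more when every measurement has its own noise~\cite{arias2013}. For a low-rank matrix in Gaussian noise, the power method needs polynomially fewer linear measurements than any non-adaptive scheme, and the required number of rounds is studied in~\cite{simchowitz2018,kacham2023}. For general convex constraints, the minimax risk given the entire vector $b$ is characterized by local entropy~\cite{neykov2023}, and polyhedral estimators handle a fixed observation operator~\cite{juditsky2020}. We are not aware of an earlier sharp comparison of adaptive and non-adaptive sketches that holds for all symmetric convex sets in the model~\eqref{eqmodel}.

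\subsection{Notations and assumptions}

Unless stated otherwise, $\mathcal{C}$ is compact, convex and \emph{symmetric}, i.e., $\mathcal{C}=-\mathcal{C}$. We write $\rho$ for the rank of $A$, $\mathcal{B}(z,t)$ for the closed Euclidean ball with center $z$ and radius $t$, and $P_V$ for the orthogonal projector onto a subspace $V$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The sum of the $m$ largest eigenvalues of a matrix $\Sigma\succeq0$ is
\begin{align}
\label{eqkyfan}
    \|\Sigma\|_{(m)} = \max_{Q\in\mathcal{Q}_m}\tr(Q\Sigma)\,,\qquad \mathcal{Q}_m\defn\{Q \mid 0\preceq Q\preceq I,\ \tr Q\le m\}\,.
\end{align}
A set is $t$-separated if its points are at pairwise distance at least $t$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ involve only universal constants.

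\subsection{One-shot vs sequential sketches}

A \emph{$T$-round sketch of size $m$} observes $S_1^\top A^\top b,\dots,S_T^\top A^\top b$, where the matrices $S_t$ have at most $m$ columns in total. Each $S_t$ may depend on $A$, $\mathcal{C}$, $\sigma$, a random seed and the observations of earlier rounds. An estimator $\widehat x$ is any function of the seed and the observations, which together form the \emph{transcript}. We set
\begin{align}
    \mathfrak{M}^{(T)}_m\defn\inf\,\sup_{\xpl\in\mathcal{C}}\Exs\,\|A(\widehat x-\xpl)\|_2^2\,,
\end{align}
where the infimum is over sketches and estimators, and the expectation is over the noise and the seed. A sketch is \emph{one-shot} if $T=1$. Both the oblivious and the adaptive embeddings of~\cite{lacotte2020} are one-shot. A sketch is \emph{sequential} if $T$ is unrestricted, and we write $\Mseq_m\defn\mathfrak{M}^{(m)}_m$. The minimax risk given all of $b$ is $\Mfull$, so that $\Mfull\le\Mseq_m\le\Mone_m$. Note that all measurements share the same noise vector, so repeating one of them brings no information.

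\section{An overview of our contributions}

\subsection{Main contribution}

We write a risk as $\sigma^2D/n$, so that $D$ is an effective number of parameters. At the minimax rate, $D$ plays the role of the statistical dimension. Our first result applies to every instance and does not involve the ambient dimension or the spectrum of $A$.

\begin{theorem}[One-shot versus sequential sketching]
\label{thmupper}
There is a universal constant $c_\star$ such that the following holds with $\ell\defn c_\star\log(2m)$. Let $A$ be any matrix, let $\mathcal{C}$ be compact, convex and symmetric, and suppose that $\Mseq_m\le\sigma^2D/n$ with $1\le D\le m$.
\begin{enumerate}
\item[(a)] For every sketch size $m'\ge4\ell m$,
\begin{align}
    \Mone_{m'}\le\ell^{18}\cdot D^{1/3}\cdot\frac{\sigma^2D}{n}\,.
\end{align}
\item[(b)] For every $L\in[1,D]$ and every sketch size $m'\ge\ell^{38}m^6e^{L}$,
\begin{align}
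    \Mone_{m'}\le\ell^{18}\cdot\Big(\frac{D}{L}\Big)^{1/5}\cdot\frac{\sigma^2D}{n}\,.
\end{align}
\end{enumerate}
In both cases, the columns of the one-shot sketch can be taken to be i.i.d.\ centered Gaussian vectors.
\end{theorem}

If $D>m$, the theorem applies with $\lceil D\rceil$ in place of $m$. We have not tried to reduce the powers of $\ell$, nor the power of $m$ in part (b). The exponents $1/3$ and $1/5$, on the other hand, are optimal.

\begin{theorem}[Matching separations]
\label{thmlower}
There exist instances with compact, convex and symmetric $\mathcal{C}$, and with $\Mfull\asymp\sigma^2D/n$ and $1\le D\le m$, that have the following properties.
\begin{enumerate}
\item[(a)] For every large enough integer $r$, there is an instance with $D\asymp r^3$ and $m\asymp D\log D$ such that
\begin{align}
    \Mseq_m\le\frac{\sigma^2D}{n}\,,\qquad \Mone_{m'}\gtrsim\frac{D}{m'}\cdot D^{1/3}\cdot\frac{\sigma^2D}{n}\quad\text{for all }m'\ge D\,.
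\end{align}
\item[(b)] For all integers $r\ge1$ and $L\ge\max\{16,\log r\}$, there is an instance with $D\asymp r^5L$ and $m\asymp rD$ such that
\begin{align}
    \Mtwo_m\le\frac{\sigma^2D}{n}\,,\qquad \Mone_{m'}\gtrsim\Big(\frac{D}{L}\Big)^{1/5}\cdot\frac{\sigma^2D}{n}\quad\text{for all }m'\le e^{L}\,.
\end{align}
\end{enumerate}
\end{theorem}

\subsection{Comparison to existing work}

Table~\ref{tablegap} summarizes the two theorems. The optimality of one-shot right-sketching established in~\cite{lacotte2020} does not extend to general symmetric convex constraints, and no polynomial enlargement of the sketch restores it. For instance, take $r$ to be a large constant in Theorem~\ref{thmlower}(b). Two rounds of total size $\mathcal{O}(D)$ then attain the minimax rate, while every one-shot sketch of size up to $e^{\Omega(D)}$ is worse by a factor of order $r$. The known advantage of the power method for low-rank matrices is of another kind, since it disappears once the sketch size is squared. That mechanism is behind the exponent $1/3$, and Theorem~\ref{thmupper}(a) shows that no other mechanism gives a larger exponent.

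\begin{table}[!h]
\caption{Largest factor by which the best one-shot risk can exceed the level $\sigma^2D/n$ attained by a sequential sketch of size $m\ge D$, up to powers of $\log m$.}
\label{tablegap}
\centering
\begin{tabular}{llll}
\toprule
Constraint & One-shot size & Factor & Reference\\
\midrule
Euclidean ball, polynomial or exponential decay & $\mathcal{O}(d_s)$ & $1$ & \cite{lacotte2020}\\
Symmetric convex & $m\cdot\mathrm{polylog}(m)$ & $D^{1/3}$ & Theorems~\ref{thmupper}(a) and~\ref{thmlower}(a)\\
Symmetric convex & $\mathrm{poly}(m)\cdot e^{L}$, $1\le L\le D$ & $(D/L)^{1/5}$ & Theorems~\ref{thmupper}(b) and~\ref{thmlower}(b)\\
Convex, not symmetric & $\mathrm{poly}(m)$ & at least $D$ & Proposition~\ref{propnonsym}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Statement of additional contributions}

The proof of Theorem~\ref{thmupper} does not simulate the sequential sketch. In Section~\ref{secseq}, we start from a prior that is hard for all one-shot sketches and build one that is hard for all sequential sketches, by averaging $r$ independent signals. The difficulty is that a sum can be easy to estimate although none of its terms is. We overcome it with a direct-sum inequality for adaptive measurements (Lemma~\ref{lemdirectsum}), which uses no convexity and may be of independent interest. In Section~\ref{seconeshot}, we turn the absence of hard priors into a Gaussian sketch and an estimator. In Section~\ref{secexamples}, we describe the instances of Theorem~\ref{thmlower} and show that symmetry cannot be dropped.

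\section{Information theoretic lower bounds for sequential sketches}
\label{secseq}

\subsection{Normalization and spread priors}

From now on, we identify the range of $A$ with $\real^\rho$ and divide by $\sigma/\sqrt n$. The model becomes
\begin{align}
    y=\theta+g\,,\qquad g\sim\mathcal{N}(0,I_\rho)\,,\qquad\theta\in K\defn\frac{\sqrt n}{\sigma}A\mathcal{C}\,,
\end{align}
with loss $\|\widehat\theta-\theta\|_2^2$, and a sketch observes inner products $\langle u_t,y\rangle$. Risks are now expressed in units of $\sigma^2/n$. Theorem~\ref{thmupper} is immediate if $m\ge\rho$, so we assume $m<\rho$. By Gram--Schmidt, we may suppose that a sequential sketch makes exactly $m$ orthonormal queries $u_1,\dots,u_m$. Given $\theta$ and the past, the noise $\langle u_t,g\rangle$ is then standard normal.

We call a random vector \emph{$(k,\varepsilon)$-spread} if it lies in any given open ball of radius $\varepsilon$ with probability at most $e^{-k}$. An example is the uniform distribution on a $2\varepsilon$-separated set with at least $e^k$ points. We use Fano's inequality in the following form (see, e.g.,~\cite{duchi2013}).

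\begin{lemma}[Fano's inequality]
\label{lemfano}
Let $\theta$ be $(k,\varepsilon)$-spread with $k\ge4$, and suppose that $I(\theta;Z)\le k/4$. Then every possibly randomized estimator based on $Z$ satisfies $\Prob(\|\widehat\theta-\theta\|_2\ge\varepsilon)\ge1/2$.
\end{lemma}
\begin{proof}
The event $\|\widehat\theta-\theta\|_2<\varepsilon$ has probability at most $e^{-k}$ under the product of the marginals. If its true probability is $q$, data processing gives $I(\theta;Z)\ge qk-\log2$.
\end{proof}

We also use the standard bound $I(X;X+g)\le\frac12\Exs\|X-z\|_2^2$, valid for any fixed $z$. With~\eqref{eqkyfan}, it shows that for a $(k,\varepsilon)$-spread vector $\theta\in K$ with $k\ge4$,
\begin{align}
\label{eqoneshotlower}
    \|\Exs\theta\theta^\top\|_{(m')}\le k/2\quad\Longrightarrow\quad\Mone_{m'}\ge\varepsilon^2/2\,.
\end{align}
This implication fails for sequential sketches, since a posterior can have much larger eigenvalues than the prior. The next two lemmas replace it.

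\subsection{Adaptive measurements of a sum of independent signals}

Suppose that we measure $X_1+\dots+X_r+g$. Splitting the noise evenly among the terms would make them independent under the posterior, but it would multiply the signal-to-noise ratio of each term by $r$. The following lemma replaces this factor by a polylogarithmic one, at the cost of a term that involves only the top $m$ eigenvalues of the prior.

\begin{lemma}[Direct-sum inequality]
\label{lemdirectsum}
Let $X_1,\dots,X_r$ be i.i.d.\ with $\|X_i\|_2\le a$, where $a>0$, and let $\Sigma=\Exs X_iX_i^\top$. Apply a sequential sketch of size $m$ to $X_1+\dots+X_r+g$. Let $\delta\in(0,1]$ and
\begin{align}
    \Lambda\defn4\log_2^2(8m)\cdot\log_2\big(1+2mr^2/\delta\big)\,.
\end{align}
On an extension of the probability space, there exists a random variable $Z$ such that:
\begin{enumerate}
\item[(i)] the vectors $X_1,\dots,X_r$ are independent given $Z$;
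\item[(ii)] the transcript is a function of $Z$ on a $Z$-measurable event of probability at least $1-\delta$;
\item[(iii)] $I(X_i;Z)\le\Lambda a^2+4r^2\|\Sigma\|_{(m)}$ for every $i$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lemdirectsum} is useful when each term has too much entropy to be decoded, even if the sketch locates it. The second lemma treats the case where most terms are never located. In its statement, $G$ is a part of the signal that may be measured freely, and $H$ is the part that has to be found.

\begin{lemma}[Terms that are not located]
\label{lemhybrid}
Let $X$ be a symmetrically distributed vector with $\|X\|_2\le a$ and $\Exs\|X\|_2\ge\alpha>0$. Let $V$ be a subspace, $G=P_VX$ and $H=X-G$. Suppose that, for some $0<p\le\alpha^2/(600a^2)$,
\begin{align}
\label{eqhybridconditions}
    \Exs\,\big\|\Exs[HH^\top\mid G+g]\big\|_{(m)}\le p^2\,,\qquad
    \Exs\|G\|_2^2+p^2\le\frac{p\alpha^2}{100r}\,,\qquad
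    r\|\Exs XX^\top\|_F\le a^2\,.
\end{align}
Let $\Theta$ be the sum of $r$ independent copies of $X$. Then every estimator based on a sequential sketch of size $m$ of $\Theta+g$ satisfies $\Exs\|\widehat\Theta-\Theta\|_2^2\ge r\alpha^2/9$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{appseq}.

\subsection{Consequence for spread priors}

We fix the parameters for the two parts of Theorem~\ref{thmupper}:
\begin{align}
\label{eqparameters}
    \text{(a)}\quad r=\lceil D^{1/3}\rceil\,,\ \ \mbar=m\,;\qquad\qquad
    \text{(b)}\quad r=\lceil(D/L)^{1/5}\rceil\,,\ \ \mbar=\lceil\ell^{36}m^6e^L\rceil\,.
\end{align}
In both cases $r\le2D^{1/3}\le2m$, and we set
\begin{align}
    \varepsilon^2\defn\ell rD\,,\qquad R\defn\ell\varepsilon\,.
\end{align}
The constant $c_\star$ is chosen large enough for $\ell$ to exceed the finitely many universal multiples of $\log(2m\ell)$ that arise below.

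\begin{proposition}[Spread priors have large leading eigenvalues]
\label{propvisible}
Suppose that $\Mseq_m\le D$ with $1\le D\le m$. For every $k\ge4$, every $(k,\varepsilon)$-spread vector $\theta\in K\cap\mathcal{B}(0,R)$ satisfies
\begin{align}
    \|\Exs\theta\theta^\top\|_{(\mbar)}\ge k/\ell^{13}\,.
\end{align}
\end{proposition}

The two exponents arise as follows, if we ignore logarithms. In an average of $r$ signals, the energy of each is divided by $r^2$. Lemma~\ref{lemdirectsum} rules out $k\gg D/r$. A one-shot sketch collects an energy below $k$ from a hard prior, hence below $k/r^2$ from each term of the average. This is less than one if $r^3\ge D$. It is below the threshold $\sqrt k$ at which a quadratic statistic detects a $k$-dimensional signal if $r^5\ge D$.

\begin{proof}[Proof of Proposition~\ref{propvisible}]
Let $s\defn\|\Exs\theta\theta^\top\|_{(\mbar)}$, which is positive, and suppose that $s<k/\ell^{13}$. Set $a\defn R/r$, so that $a^2=\ell^3D/r$. In each case below, we exhibit a vector $X$ with $rX\in K$ and $\|X\|_2\le a$. The sum $\Theta$ of $r$ independent copies of $X$ lies in $K$ by convexity. We show that every sequential sketch of size $m$ has Bayes risk at least $2D$ for $\Theta$, which is a contradiction.

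\smallskip
\noindent\textbf{Large entropy.} Suppose that $k\ge8\ell^6D/r$. Apply Lemma~\ref{lemdirectsum} to $X=\theta/r$ with $\delta=1/(4\ell^2)$, for which $\Lambda\le\ell^3$. We obtain $I(X_i;Z)\le\ell^6D/r+4s\le k/4$. Let $v_i\defn\tr\operatorname{Cov}(X_i\mid Z)\le a^2$. Lemma~\ref{lemfano} gives $\Exs v_i\ge\varepsilon^2/(2r^2)$. On the event in (ii), the estimator is a function of $Z$, so by (i) its conditional risk is at least $\sum_iv_i$. Hence
\begin{align*}
    \Exs\|\widehat\Theta-\Theta\|_2^2\ge r\Big(\frac{\varepsilon^2}{2r^2}-\delta a^2\Big)=\frac{\varepsilon^2}{4r}=\frac{\ell D}{4}\ge2D\,.
\end{align*}

\noindent\textbf{Small entropy.} Otherwise, we have
\begin{align}
\label{eqsmalls}
    s\le\ell^{-6}D/r\,.
\end{align}
We apply Lemma~\ref{lemhybrid} with $p=\ell^{-3}$ and $\alpha=\varepsilon/(8r)$. Its conclusion is a risk of at least $\ell D/576\ge2D$. We will choose $X$ and $V$ such that
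\begin{align}
\label{eqchoiceX}
    \Exs\|X\|_2\ge\alpha\,,\qquad\Exs XX^\top\preceq r^{-2}\,\Exs\theta\theta^\top\,,\qquad\dim V\le\mbar\,.
\end{align}
We have $p\le\alpha^2/(600a^2)$ because $\alpha^2/a^2=1/(64\ell^2)$. The second condition in~\eqref{eqhybridconditions} holds because $\Exs\|G\|_2^2\le s/r^2\le pD/r^2$, $p\le1/4\le D/r^2$ and $\alpha^2/(100r)\ge2D/r^2$. The third holds because $\|\Exs XX^\top\|_F^2\le a^2s/r^2$ and $s\le a^2$. Only the first condition remains to be checked.

\smallskip
\noindent\textbf{Small entropy, case (a).} Take $X=\pm\theta/r$ with an independent uniform sign, and $V=\{0\}$. Then~\eqref{eqchoiceX} holds since $\theta$ is spread. By~\eqref{eqsmalls}, $\|\Exs HH^\top\|_{(m)}=s/r^2\le\ell^{-6}D/r^3\le p^2$.

\smallskip
\noindent\textbf{Small entropy, case (b).} Let $V$ be spanned by the $\min\{\mbar,\rho\}$ leading eigenvectors of $\Exs\theta\theta^\top$. Let $Y=P_V\theta+\xi$ with an independent $\xi\sim\mathcal{N}(0,I_\rho)$, and let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$. The vector $\Delta\defn(\theta-\theta')/2$ is symmetrically distributed, lies in $K\cap\mathcal{B}(0,R)$ and satisfies $\Exs\Delta\Delta^\top\preceq\Exs\theta\theta^\top$. Since $I(\theta;Y)\le s/2\le k/4$, Lemma~\ref{lemfano} gives $\Prob(\|\Delta\|_2\ge\varepsilon/2)\ge1/2$. Define
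\begin{align*}
    X\defn r^{-1}\Delta\cdot\mathbf{1}\{\|P_V\Delta\|_2^2\le4s\}\,.
\end{align*}
The indicator vanishes with probability at most $1/4$, so~\eqref{eqchoiceX} holds.

The vector $\xi'\defn Y-P_V\theta'$ is also standard Gaussian, and $P_V\Delta=(\xi'-\xi)/2$. By convexity of the exponential, $\Exs e^{\langle z,P_V\Delta\rangle}\le e^{\|z\|_2^2/2}$ for all $z$. By symmetry the left-hand side equals $\Exs\cosh\langle z,P_V\Delta\rangle$, which the truncation can only decrease. Thus $\Exs e^{\langle z,G\rangle}\le e^{\|z\|_2^2/(2r^2)}$. Let $(G',H')$ be an independent copy of $(G,H)$. Using $\|G'\|_2^2\le4s/r^2$, the bound~\eqref{eqsmalls} and $D/r^5\le L$, we get
\begin{align*}
    \Exs e^{2\langle G,G'\rangle}\le e^{8s/r^4}\le e^{L}\,.
\end{align*}
The choice of $V$ gives $\|\Exs HH^\top\|_2\le a^2/\mbar$, and therefore $\Exs\langle H,H'\rangle^4\le a^4\|\Exs HH^\top\|_F^2\le a^8/\mbar$. We now make a second moment computation of the kind used in signal detection~\cite{ingster2003}. By Bayes' formula and two applications of the Cauchy--Schwarz inequality,
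\begin{align*}
    \Exs\,\big\|\Exs[HH^\top\mid G+g]\big\|_F
    =\Exs_g\Big\|\Exs_X\big[HH^\top e^{\langle G,g\rangle-\|G\|_2^2/2}\big]\Big\|_F
    \le\Big(\Exs\big[\langle H,H'\rangle^2e^{\langle G,G'\rangle}\big]\Big)^{1/2}
    \le\Big(\frac{a^8e^L}{\mbar}\Big)^{1/4}.
\end{align*}
Since $\|\cdot\|_{(m)}\le\sqrt m\|\cdot\|_F$ and $a^8\le\ell^{12}m^4$, the first condition in~\eqref{eqhybridconditions} follows from the value of $\mbar$.
\end{proof}

\section{Estimation in one-shot Gaussian subspaces}
\label{seconeshot}

\subsection{Choice of the covariance}

Proposition~\ref{propvisible} says that the obstruction~\eqref{eqoneshotlower} is absent, up to logarithms. We deduce from it a covariance for the sketch and a seminorm with which to fit the observations. Minimizing such a seminorm over $K$ gives a polyhedral estimator in the sense of~\cite{juditsky2020}.

\begin{lemma}[Covariance and contrasts]
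\label{lemdesign}
Under the hypotheses of Proposition~\ref{propvisible}, there exist $Q\in\mathcal{Q}_{\mbar}$ and a seminorm $\|\cdot\|_{\mathcal{A}}\le\ell^7\|\cdot\|_2$ on $\real^\rho$ such that
\begin{align}
\label{eqcertificate}
    \|\theta-\theta'\|_2\le R\cdot\max\big\{1,\|Q^{1/2}(\theta-\theta')\|_{\mathcal{A}}\big\}\qquad\text{for all }\theta,\theta'\in K\,,
\end{align}
and such that $\Exs\|\xi\|_{\mathcal{A}}^2\le C\ell^{14}$ for every centered Gaussian vector $\xi$ with covariance at most $I_\rho$.
\end{lemma}

\subsection{Prototype estimator}

It remains to approximate $Q^{1/2}y$ in this seminorm from a few measurements. Let $M\defn\lceil\ell\mbar\rceil$, and let $\mathcal{T}$ be a maximal $16\sqrt D$-separated subset of $K$. Algorithm~\ref{algoneshot} computes a coarse estimate and then corrects it, in the spirit of the zero- and first-order estimators of~\cite{lacotte2020}. All its measurements are fixed in advance.

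\begin{algorithm}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{The sketches $\widetilde S_1^\top Q^{1/2}y$ and $\widetilde S_2^\top Q^{1/2}y$, where $\widetilde S_1,\widetilde S_2\in\real^{\rho\times M}$ have i.i.d.\ $\mathcal{N}(0,1)$ entries.}
Compute $\widehat\theta^{(0)}\in\argmin_{\vartheta\in\mathcal{T}}\|\widetilde S_1^\top Q^{1/2}(y-\vartheta)\|_2$.\\
Set $\widetilde y=Q^{1/2}\widehat\theta^{(0)}+M^{-1}\widetilde S_2\widetilde S_2^\top Q^{1/2}(y-\widehat\theta^{(0)})$.\\
Return $\widehat\theta^{(1)}\in\argmin_{\vartheta\in K}\|\widetilde y-Q^{1/2}\vartheta\|_{\mathcal{A}}$.
\caption{Estimation from a one-shot correlated Gaussian sketch.}
\label{algoneshot}
\end{algorithm}

\begin{lemma}[Coarse estimate]
\label{lemcoarse}
Under the hypotheses of Proposition~\ref{propvisible}, we have $\Exs\|Q^{1/2}(\widehat\theta^{(0)}-\theta)\|_2^2\le C\mbar$ for every $\theta\in K$.
\end{lemma}

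Lemmas~\ref{lemdesign} and~\ref{lemcoarse} are proved in Appendix~\ref{apponeshot}.

\begin{proof}[Proof of Theorem~\ref{thmupper}]
Let $z\defn Q^{1/2}(y-\widehat\theta^{(0)})$. This vector is independent of $\widetilde S_2$, and $\Exs\|z\|_2^2\le C\mbar$ by Lemma~\ref{lemcoarse} and $\tr Q\le\mbar$. Given $z$, rotational invariance shows that
\begin{align*}
    M^{-1}\widetilde S_2\widetilde S_2^\top z-z\overset{\mathrm d}{=}\Big(\frac{\chi^2}{M}-1\Big)z+\frac{\chi}{M}\|z\|_2\,\xi\,,
\end{align*}
where $\chi^2$ is chi-squared with $M$ degrees of freedom and $\xi$ is an independent standard Gaussian vector in $z^\perp$. By Lemma~\ref{lemdesign}, the conditional second moment of the seminorm of this vector is at most $C\ell^{14}\|z\|_2^2/M$. Since
\begin{align*}
    \widetilde y-Q^{1/2}\theta=Q^{1/2}g+\big(M^{-1}\widetilde S_2\widetilde S_2^\top z-z\big)\,,
\end{align*}
we obtain $\Exs\|\widetilde y-Q^{1/2}\theta\|_{\mathcal{A}}^2\le C\ell^{14}$. The last step of the algorithm ensures $\|Q^{1/2}(\widehat\theta^{(1)}-\theta)\|_{\mathcal{A}}\le2\|\widetilde y-Q^{1/2}\theta\|_{\mathcal{A}}$. By~\eqref{eqcertificate},
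\begin{align*}
    \Exs\|\widehat\theta^{(1)}-\theta\|_2^2\le C\ell^{14}R^2=C\ell^{17}rD\,.
\end{align*}
The sketch has size $2M$, and substituting~\eqref{eqparameters} gives both claims. In the original coordinates, the sketching matrix is $A^\dagger Q^{1/2}[\widetilde S_1,\widetilde S_2]$, whose columns are i.i.d.\ Gaussian.
\end{proof}

\section{Instances with the largest gain from adaptivity}
\label{secexamples}

We describe the instances through the set $K$. They are cases of~\eqref{eqmodel} with $A=I_n$ and $\mathcal{C}=(\sigma/\sqrt n)K$.

\begin{example}[Block nuclear norm]
\label{exnuclear}
Let $k=r^2$. A signal is a list $\theta=(\theta_1,\dots,\theta_r)$ of $k\times k$ matrices, and $K=\{\theta\mid\sum_i\|\theta_i\|_*\le k\}$. A sequential sketch runs the power method and spends its measurements on the blocks where it finds large singular values.
\end{example}

\begin{example}[Group Lasso with a weak summary]
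\label{exgroup}
Let $k=r^4L$ and $N=\lceil e^L\rceil$. Let $\Phi_1,\dots,\Phi_N\in\real^{n_0\times k}$ have orthonormal columns and satisfy $\|\Phi_i^\top\Phi_j\|_2\le1/r$ for $i\ne j$, where $n_0\asymp r^2k$. Set
\begin{align}
    K=\Big\{\Big(\frac1r\sum_{i=1}^N\Phi_ix_i,\ x_1,\dots,x_N\Big)\ \Big|\ x_i\in\real^k,\ \sum_{i=1}^N\|x_i\|_2\le r\sqrt k\Big\}\,.
\end{align}
The first block is too weak to reveal the vectors $x_i$, but it does reveal which of them are large. A second round measures those groups. A one-shot sketch learns the same list, but it can no longer act on it.
\end{example}

These two examples prove Theorem~\ref{thmlower}, as we show in Appendix~\ref{appexamples}. We also prove there that the gain can be larger without symmetry.

\begin{proposition}[Symmetry is needed]
\label{propnonsym}
For all integers $N\ge r\ge2$, there is a compact convex set $K$ such that $\Mtwo_m\lesssim r\log N$ for some $m\asymp r^2\log N$, while $\Mone_{m'}\ge r^2/4$ for all $m'\le N/(4r^2)$.
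\end{proposition}

With $\log N\asymp\log^2r$, the gain is of order $D$ up to logarithms, against one-shot sketches of any fixed polynomial size. Both parts of Theorem~\ref{thmupper} therefore fail for general convex sets.

\section{Conclusion}

For prediction under symmetric convex constraints in Gaussian noise, adapting a subspace to the responses can be worth exponentially many measurements, yet its effect on the risk is limited. Up to logarithmic factors, the largest gain is $D^{1/3}$ at nearly equal sketch size and $D^{1/5}$ once the one-shot sketch is a large enough polynomial in $m$. Correlated Gaussian subspaces attain both bounds. We have not determined the transition between the two exponents at intermediate sketch sizes, nor the gain when the one-shot size is smaller than $D$. It is also open for which constraints the matrix $Q$ and the estimator can be computed efficiently.

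\appendices

\section{Analysis of sequential sketches}
\label{appseq}

\subsection{Proof of Lemma~\ref{lemdirectsum}}

We reveal auxiliary observations that keep the posterior a product measure. They are given to the estimator and do not affect the queries. Gaussian side observations have been used before to decompose measures~\cite{eldan2020,elalaoui2022}. Here, each term receives a share $1/(2r)$ of the noise in every queried direction. It also receives a share $1/\Lambda$ in every direction where its posterior second moment becomes large. We have to show that these larger shares do not exhaust the noise. The rule that selects the directions is that of Cuculescu~\cite{cuculescu1971}, and the supermartingale that controls them follows the method of Tropp~\cite{tropp2011}.

\subsubsection{Setup}
Let $V$ be spanned by $m$ leading eigenvectors of $\Sigma$. Write $G_i=P_VX_i$, $H_i=X_i-G_i$ and $\Sigma_H=\Exs H_iH_i^\top$, and set
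\begin{align*}
    \eta\defn\frac rm\|\Sigma\|_{(m)}+\frac{a^2}{mr}\,,\qquad\omega\defn\log_2\big(1+2mr^2/\delta\big)\,.
\end{align*}
Then $r\|\Sigma_H\|_2\le\eta$ and $r\tr\Sigma_H\le mr^2\eta$. Split $g$ into two independent halves. As the queries are orthonormal and predictable, the second half contributes i.i.d.\ $\mathcal{N}(0,1/2)$ variables to the answers. We may therefore write the answer to query $t$ as
\begin{align}
\label{eqanswer}
    \Big\langle u_t,\sum_iX_i+g'\Big\rangle+\sum_{i=1}^r\zeta_{t,i}\,,
\end{align}
where $g'\sim\mathcal{N}(0,I/2)$ and the variables $\zeta_{t,i}\sim\mathcal{N}(0,1/(2r))$ are independent of each other, of the seed and of $X=(X_1,\dots,X_r)$.

Let $\mathcal{F}$ denote what has been revealed so far, starting with the seed. We maintain $\mathcal{F}$-measurable subspaces $W_1,\dots,W_r$, initially $\{0\}$, and we write
\begin{align*}
    h_i\defn(I-P_{W_i})H_i\,,\qquad M_i\defn\Exs[h_ih_i^\top\mid\mathcal{F}]\,,\qquad\beta\defn g'+\sum_iP_{W_i}H_i\,.
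\end{align*}
Let $\Pi$ be the projector onto the orthogonal complement of the queries answered so far. Until all queries are answered, we repeat the following steps.

\smallskip
\noindent\textbf{Promotion.} If some $M_i$ has an eigenvalue $\lambda>\eta$, pick a corresponding unit eigenvector $v$, which is orthogonal to $W_i$, and add it to $W_i$. If now $\|\sum_jP_{W_j}\|_2>\omega$, abort. Otherwise, set $\widetilde v\defn\Pi v$ and reveal $o\defn\langle v,H_i\rangle+\xi$, where the noise $\xi$ is specified below.

\smallskip
\noindent\textbf{Query.} If $M_i\preceq\eta I$ for all $i$, let $u_t$ be the next query. Reveal $\langle u_t,G_i+h_i\rangle+\zeta_{t,i}$ for $i=1,\dots,r$ in turn, and then reveal $\langle u_t,\beta\rangle$. These numbers add up to~\eqref{eqanswer}.

\smallskip
There are at most $r\rho$ promotions, so the process ends. We let $Z$ be everything revealed. It determines whether we have aborted and, if not, it determines the transcript.

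\subsubsection{The noise is not exhausted}
Define
\begin{align*}
    \overline\Omega\defn\frac12I-\frac1\Lambda\sum\widetilde v\,\widetilde v^\top\,,
\end{align*}
where the sum runs over the promotions so far that did not abort. We claim that $\overline\Omega\succeq I/4$. Let $F$ and $\widetilde F$ be the matrices whose columns are these vectors $v$ and $\widetilde v$. Then $\|F\|_2^2\le\omega$ by the abort rule. Let $U$ have the answered queries as columns, and let $t(v)$ be the number of queries answered before $v$ was promoted. We have $\widetilde F=F-UE$, where $E$ keeps the entries $(s,v)$ of $U^\top F$ with $s\le t(v)$ and is zero elsewhere.

We bound this triangular truncation by the usual dyadic argument~\cite{kwapien1970}. The set $\{(s,t)\mid1\le s\le t\le m\}$ splits into its diagonal and $\lceil\log_2m\rceil$ further layers. Each layer is a union of rectangles with disjoint rows and disjoint columns, so it contributes at most $\|F\|_2$ to $\|E\|_2$. Hence $\|\widetilde F\|_2^2\le\omega\log_2^2(8m)=\Lambda/4$, which proves the claim.

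\subsubsection{The posterior remains a product}
We prove the following two properties by induction.
\begin{enumerate}
\item[(P1)] Given $\mathcal{F}$, the vectors $X_1,\dots,X_r$ are independent.
\item[(P2)] Given $(\mathcal{F},X)$, we have $\Pi\beta\sim\mathcal{N}(\kappa,\Omega)$. Here $\kappa$ is $\mathcal{F}$-measurable, and $\Omega$ is the Schur complement of $\overline\Omega$ on the range of $\Pi$, i.e., the covariance of $\Pi z$ given $(I-\Pi)z$ when $z\sim\mathcal{N}(0,\overline\Omega)$.
\end{enumerate}
Both hold at the start.

Consider a promotion that does not abort, and let $\beta,\kappa,\Omega$ denote the values before it. Since $\widetilde v$ lies in the range of $\Pi$, the new Schur complement is $\Omega-\widetilde v\widetilde v^\top/\Lambda$. It is positive definite on that range by the claim above, so $\widetilde v^\top\Omega^{-1}\widetilde v<\Lambda$. We may thus define
\begin{align*}
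    \xi\defn\Lambda^{-1}\widetilde v^\top\Omega^{-1}(\Pi\beta-\kappa)+\xi_0\,,\qquad\xi_0\sim\mathcal{N}\big(0,\Lambda^{-1}-\Lambda^{-2}\widetilde v^\top\Omega^{-1}\widetilde v\big)\,,
\end{align*}
with $\xi_0$ drawn from fresh randomness. Given $(\mathcal{F},X)$, the variable $\xi$ is $\mathcal{N}(0,1/\Lambda)$, and it is jointly Gaussian with $\Pi\beta$ with covariance $\widetilde v/\Lambda$. Therefore $o\sim\mathcal{N}(\langle v,H_i\rangle,1/\Lambda)$. This likelihood involves only $X_i$, so (P1) is preserved. Given also $\xi$, we have $\Pi\beta\sim\mathcal{N}(\kappa+\widetilde v\xi,\ \Omega-\widetilde v\widetilde v^\top/\Lambda)$. Enlarging $W_i$ adds $\widetilde v\langle v,H_i\rangle$ to $\Pi\beta$. The new mean is thus $\kappa+\widetilde v\,o$, which has been revealed, and (P2) is preserved.

Consider a query. Each of the first $r$ observations involves a single $X_i$ and fresh noise, so it preserves both properties. The vector $u_t$ lies in the range of $\Pi$. By (P2), the conditional law of $\langle u_t,\beta\rangle$ does not depend on $X$, so this observation leaves the posterior unchanged. Gaussian conditioning then gives (P2) for the new $\Pi$. This proves (i). It also shows that each observation changes the posterior of at most one $X_i$.

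\subsubsection{Probability of aborting}
Let $B_i\defn P_{W_i}+M_i/\eta$ and
\begin{align*}
    \Psi\defn\tr\exp\Big(\sum_{i=1}^r\log(I+B_i)\Big)-\rho\ \ge0\,.
\end{align*}
The function $\Psi$ is non-decreasing in each $B_i$, because the logarithm is operator monotone and $\tr\exp$ is monotone. It is also concave in each $B_i$. Indeed, by Lieb's theorem~\cite[Theorem~6]{lieb1973}, the map $B\mapsto\tr\exp(T+\log B)$ is concave on positive definite matrices for every symmetric $T$.

Adding $v$ to $W_i$ replaces $M_i$ by $(I-vv^\top)M_i(I-vv^\top)=M_i-\lambda vv^\top$. It therefore changes $B_i$ by $(1-\lambda/\eta)vv^\top\preceq0$. Revealing an observation changes at most one matrix $B_i$, by a martingale increment, and its index is known beforehand. Hence $\Psi$ is a non-negative supermartingale. Since $e^x-1\le2x$ on $[0,1]$, its initial value is at most
\begin{align*}
    \tr\big(e^{r\Sigma_H/\eta}-I\big)\le2r\tr\Sigma_H/\eta\le2mr^2\,.
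\end{align*}
We have $\log(I+B_i)\succeq(\log2)P_{W_i}$, so aborting implies $\Psi\ge2^\omega-1=2mr^2/\delta$. By the maximal inequality for non-negative supermartingales, this has probability at most $\delta$. This proves (ii).

\subsubsection{Information bound}
Expand $I(X_i;Z)$ by the chain rule. By (P1) and (P2), only the observations attached to the index $i$ contribute. Each contributes at most its mean squared signal divided by twice its noise variance. The directions promoted for $X_i$ are orthonormal, so they contribute at most $\frac\Lambda2\Exs\sum_v\langle v,H_i\rangle^2\le\Lambda a^2/2$. The queries are orthonormal, and $M_i\preceq\eta I$ whenever the $i$-th part of an answer is revealed. They contribute at most
\begin{align*}
    r\,\Exs\sum_t\langle u_t,G_i+h_i\rangle^2\le2r\big(\Exs\|G_i\|_2^2+m\eta\big)\le4r^2\|\Sigma\|_{(m)}+2a^2\,.
\end{align*}
Since $\Lambda\ge4$, this proves (iii).
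\qed

\subsection{Proof of Lemma~\ref{lemhybrid}}

Write $\Theta=\sum_iX_i$ and $X_i=G_i+H_i$. Let $\widehat u$ be a unit vector, determined by the transcript, whose span contains $\widehat\Theta$. Then
\begin{align}
\label{eqline}
    \|\widehat\Theta-\Theta\|_2\ge\|\Theta\|_2-|\langle\widehat u,\Theta\rangle|\,.
\end{align}
Fix $i$, and consider the hybrid experiment in which the same procedure is applied to $\Theta-H_i+g$. Let $P$ be the projector onto its queries. In that experiment, $P$ and $\widehat u$ are functions of $G_i+g$ and of variables independent of $(X_i,g)$. The first condition in~\eqref{eqhybridconditions} gives
\begin{align*}
    \Exs_{\mathrm{hyb}}\|PH_i\|_2^2\le p^2\,,\qquad\Exs_{\mathrm{hyb}}\langle\widehat u,H_i\rangle^2\le p^2\,.
\end{align*}
Consider the joint law of the signals and the transcript. By the chain rule, the Kullback--Leibler divergence of the hybrid law from the true law is $\frac12\Exs_{\mathrm{hyb}}\|PH_i\|_2^2$. By Pinsker's inequality, their total variation distance is at most $p/2$. With $t\defn\alpha/(10\sqrt r)$, Markov's inequality and the second condition yield
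\begin{align*}
    \Prob\big(|\langle\widehat u,X_i\rangle|>t\big)\le\frac p2+\frac{2(\Exs\|G\|_2^2+p^2)}{t^2}\le3p\,.
\end{align*}
Let $\nu$ be the number of indices with $|\langle\widehat u,X_i\rangle|>t$, so that $\Exs\nu\le3pr$. Let $\Gamma$ be the Gram matrix of $X_1,\dots,X_r$. Bounding its off-diagonal part in Frobenius norm, we find $\Exs\|\Gamma\|_2\le a^2+r\|\Exs XX^\top\|_F\le2a^2$. Since $\sum_i\langle\widehat u,X_i\rangle^2\le\|\Gamma\|_2$, the Cauchy--Schwarz inequality gives
\begin{align*}
    \Exs|\langle\widehat u,\Theta\rangle|\le rt+\Exs\sqrt{\nu\|\Gamma\|_2}\le rt+a\sqrt{6pr}\le\alpha\sqrt r/5\,.
\end{align*}
On the other hand, the terms $X_i$ are symmetric, so we may multiply them by independent signs. For a random signed sum of fixed vectors, the fourth moment of the norm is at most three times the square of the second. H\"older's inequality then gives $\Exs\|\Theta\|_2\ge\Exs(\frac13\sum_i\|X_i\|_2^2)^{1/2}\ge\alpha\sqrt{r/3}$. By~\eqref{eqline}, $\Exs\|\widehat\Theta-\Theta\|_2\ge\alpha\sqrt r/3$, and the claim follows from Jensen's inequality.
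\qed

\section{Analysis of one-shot sketches}
\label{apponeshot}

\subsection{Proof of Lemma~\ref{lemdesign}}

Let $k_j\defn4\cdot2^j$ and $\tau_j\defn\sqrt{k_j}/\ell^7$ for $j\ge0$. Let $J$ be the smallest positive integer with $\tau_J\ge R$. Then $J\lesssim\log(2m\ell)$, so we may assume that $110+4J\le\ell/2$.

\subsubsection{The covariance}
Fix $j\le J$. The $(k_j,\varepsilon)$-spread distributions on $K\cap\mathcal{B}(0,R)$ form a convex set, so their second moment matrices form a bounded convex set. Apply the minimax theorem to the bilinear form $\tr(Q\Sigma)$ on the product of $\mathcal{Q}_{\mbar}$ and the closure of that set. By Proposition~\ref{propvisible}, there is $Q_j\in\mathcal{Q}_{\mbar}$ with $\Exs\,\theta^\top Q_j\theta\ge k_j/\ell^{13}$ for all these distributions. If there is no such distribution, take $Q_j=0$. Let $Q$ be the average of $Q_0,\dots,Q_J$, and define
\begin{align*}
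    K_j\defn\{\theta\in K\cap\mathcal{B}(0,R)\mid\|Q^{1/2}\theta\|_2\le\tau_j\}\,.
\end{align*}
Since $J+1<\ell$, no $(k_j,\varepsilon)$-spread distribution is supported on $K_j$. A maximal $2\varepsilon$-separated subset of $K_j$ thus has fewer than $e^{k_j}$ points, and $K_j$ is covered by at most $e^{k_j}$ closed balls of radius $2\varepsilon$. Note that $K_J=K\cap\mathcal{B}(0,R)$, because $Q\preceq I$.

\subsubsection{The contrasts}
We construct sets $\mathcal{A}_1,\dots,\mathcal{A}_J$ of unit vectors with $|\mathcal{A}_j|\le e^{k_j}$. With $\mathcal{P}_0\defn\real^\rho$ and $\mathcal{P}_j\defn\{z\in\mathcal{P}_{j-1}\mid\langle v,z\rangle\le\tau_{j-1}\text{ for all }v\in\mathcal{A}_j\}$, they will satisfy
\begin{align}
\label{eqinduction}
    \theta\in K_j\,,\quad Q^{1/2}\theta\in\mathcal{P}_j\quad\Longrightarrow\quad\|\theta\|_2\le(110+4j)\varepsilon\,.
\end{align}
For $j=0$, the segment $[-\theta,\theta]\subset K_0$ is covered by at most $e^4$ balls of diameter $4\varepsilon$, which gives~\eqref{eqinduction}.

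For $j\ge1$, take each ball $\mathcal{B}$ in the cover of $K_j$ and form the compact convex set $Q^{1/2}(K_j\cap\mathcal{B})\cap\mathcal{P}_{j-1}$. If it is non-empty and its point $z$ of least norm has $\|z\|_2>\tau_{j-1}$, put $z/\|z\|_2$ in $\mathcal{A}_j$. That whole set is then excluded from $\mathcal{P}_j$. Now let $\theta$ satisfy the premise of~\eqref{eqinduction}, and let $\mathcal{B}$ be a ball of the cover that contains it. The set attached to $\mathcal{B}$ contains $Q^{1/2}\theta$, so it has not been excluded. Hence $\mathcal{B}$ contains a point $\theta'\in K_{j-1}$ with $Q^{1/2}\theta'\in\mathcal{P}_{j-1}$. Since $\|\theta-\theta'\|_2\le4\varepsilon$, the induction is complete.

\subsubsection{The seminorm}
Define
\begin{align*}
    \|z\|_{\mathcal{A}}\defn\max_{1\le j\le J}\ \max_{v\in\mathcal{A}_j}\frac{|\langle v,z\rangle|}{\tau_{j-1}}\le\ell^7\|z\|_2\,,
\end{align*}
where an empty maximum is zero. If $\theta\in K$ and $\|Q^{1/2}\theta\|_{\mathcal{A}}\le1$, then $\|\theta\|_2\le R/2$. Otherwise, shrinking $\theta$ to a norm in $(R/2,R]$ would contradict~\eqref{eqinduction} with $j=J$. By scaling, $\|\theta\|_2\le\frac R2\max\{1,\|Q^{1/2}\theta\|_{\mathcal{A}}\}$ on $K$. Applying this to $(\theta-\theta')/2\in K$ gives~\eqref{eqcertificate}. Finally, a union bound gives
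\begin{align*}
    \Prob\big(\|\xi\|_{\mathcal{A}}>t\ell^7\big)\le\sum_{j\ge1}2e^{k_j-t^2k_j/4}\,,
\end{align*}
and integrating over $t\ge3$ yields $\Exs\|\xi\|_{\mathcal{A}}^2\le C\ell^{14}$.
\qed

\subsection{Proof of Lemma~\ref{lemcoarse}}

We first count the points of $\mathcal{T}$ by the standard local entropy argument (see, e.g.,~\cite{neykov2023}). Let $\theta\in K$ and $t\ge8\sqrt D$. Suppose that $K\cap\mathcal{B}(\theta,t)$ contains a $t/2$-separated set with at least $e^{128D}$ points. Shrink this set towards $\theta$ by the factor $8\sqrt D/t$. The uniform distribution on the result is $(128D,2\sqrt D)$-spread, and its mutual information with $y$ is at most $32D$. Lemma~\ref{lemfano} gives $\Mfull\ge2D$, a contradiction. So $K\cap\mathcal{B}(\theta,t)$ is covered by at most $e^{128D}$ balls of radius $t/2$ centered in $K$. We iterate until the radius is below $8\sqrt D$, at which point each ball contains at most one point of $\mathcal{T}$. This gives
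\begin{align}
\label{eqcount}
    |\mathcal{T}\cap\mathcal{B}(\theta,t)|\le e^{128D\log_2t}\le t^{185D}\qquad\text{for all }t\ge1\,.
\end{align}

Write $F\defn\widetilde S_1^\top Q^{1/2}$, and let $\vartheta_0\in\mathcal{T}$ be within $16\sqrt D$ of $\theta$. The definition of $\widehat\theta^{(0)}$ and the triangle inequality give
\begin{align*}
    \|F(\theta-\widehat\theta^{(0)})\|_2\le\Xi\defn\|F(\theta-\vartheta_0)\|_2+2\|Fg\|_2\,.
\end{align*}
For a fixed $z$, the variable $\|Fz\|_2^2$ is distributed as $\|Q^{1/2}z\|_2^2$ times a chi-squared variable $\chi^2$ with $M$ degrees of freedom. Since $D\le\mbar$ and $Q\in\mathcal{Q}_{\mbar}$, it follows that $\Exs\,\Xi^8\le C(M\mbar)^4$.

For $i\ge4$, let $\mathcal{T}_i$ be the set of $\vartheta\in\mathcal{T}$ with $2^i\sqrt{\mbar}<\|Q^{1/2}(\theta-\vartheta)\|_2\le2^{i+1}\sqrt{\mbar}$. By~\eqref{eqcertificate} and~\eqref{eqcount},
\begin{align*}
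    |\mathcal{T}_i|\le\big(2^{i+1}R\ell^7\sqrt{\mbar}\big)^{185D}\le2^{iM/8}\,.
\end{align*}
The last step uses $M\ge\ell\mbar$ and $D\log\mbar\le\mbar\log(em)$. If $\widehat\theta^{(0)}\in\mathcal{T}_i$, then either $\Xi^2\ge2^iM\mbar$, or some $\vartheta\in\mathcal{T}_i$ satisfies $\|F(\theta-\vartheta)\|_2^2\le2^{-i}M\|Q^{1/2}(\theta-\vartheta)\|_2^2$. We have $\Prob(\chi^2\le2^{-i}M)\le(e2^{-i})^{M/2}\le2^{-iM/4}$, and so
\begin{align*}
    \Prob\big(\widehat\theta^{(0)}\in\mathcal{T}_i\big)\le C2^{-4i}+2^{-iM/8}\le C2^{-4i}\,.
\end{align*}
Multiplying by $4^{i+1}\mbar$ and summing over $i\ge4$ proves the lemma.
\qed

\section{Proofs of the separations}
\label{appexamples}

We use the following standard facts; see~\cite{vershynin2018} for the second and third.
\begin{itemize}
\item If $K$ contains a Euclidean ball of dimension $q$ and radius $\sqrt q$, then $\Mfull\gtrsim q$, since $K$ then contains a cube $[-1,1]^q$.
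\item If $u$ is uniform on the unit sphere of $\real^k$ and $u_0$ is a fixed unit vector, then $\Prob(|\langle u,u_0\rangle|\ge7/8)\le2e^{-49k/128}$. This is at most $e^{-k/4}$ for $k\ge16$.
\item A $k\times k$ standard Gaussian matrix has operator norm at most $3\sqrt k$ with probability at least $1-e^{-k/2}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thmlower}(a)}

Consider Example~\ref{exnuclear}, where $y_i=\theta_i+g_i$. The signals supported on the first column of each block, with Euclidean norm at most $r^{3/2}$, belong to $K$. Hence $\Mfull\gtrsim r^3$.

\smallskip
\noindent\textbf{Sequential sketch.} A product of $y_i$ or $y_i^\top$ with a vector costs $k$ measurements. For a non-zero $k\times k$ matrix $Y$, the power method with a Gaussian start~\cite{kuczynski1992} uses $\mathcal{O}(\log r)$ products to find unit vectors $u$ and $v$ in the column and row spaces of $Y$. They satisfy $u^\top Yv\ge\|Y\|_2/2$ with probability at least $1-r^{-3}$.

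In block $i$, start from $Y=y_i$ and run this method. If $u^\top Yv\ge6r$, accept the pair: measure $Yv$ and $Y^\top u$, replace $Y$ by $(I-uu^\top)Y(I-vv^\top)$, and repeat. Otherwise, or if $Y=0$, move to the next block. We allow at most $2r$ runs in total, so the size is $\mathcal{O}(r^3\log r)$.

For large $r$, with probability at least $1-1/r$, all runs succeed and $\|g_i\|_2\le3r$ for all $i$. We argue on this event. Within a block, the accepted vectors $u$ are orthonormal, and so are the accepted vectors $v$. Each pair satisfies $u^\top\theta_iv\ge3r$, and these numbers add up to at most $\|\theta_i\|_*$. Thus at most $k/(3r)=r/3$ pairs are accepted overall, and all blocks are processed. When we leave block $i$, the matrix $\widetilde y_i\defn y_i-Y$ is known and $\|Y\|_2\le12r$, so that $\|\widetilde y_i-\theta_i\|_2\le15r$.

We return any $\widehat\theta\in K$ with $\|\widetilde y_i-\widehat\theta_i\|_2\le15r$ for all $i$. If there is none, or if some block was not processed, we return zero. On the good event,
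\begin{align*}
    \sum_i\|\widehat\theta_i-\theta_i\|_F^2\le\sum_i\|\widehat\theta_i-\theta_i\|_*\|\widehat\theta_i-\theta_i\|_2\le2k\cdot30r=60r^3\,.
\end{align*}
The loss never exceeds $4k^2=4r^4$, so the risk is at most $D\defn64r^3$.

\smallskip
\noindent\textbf{One-shot sketches.} Choose a block uniformly at random and place in it the matrix $t\,uv^\top$, where $u$ and $v$ are independent uniform unit vectors and $t^2=r^7/(8m')$. For $m'\ge D$, we have $t\le k$, so this signal lies in $K$. Two such signals at distance less than $t/2$ satisfy $|\langle u,u'\rangle|\ge7/8$. The prior is therefore $(k/4,t/4)$-spread. Its second moment is $t^2r^{-5}I$, so $\|\Exs\theta\theta^\top\|_{(m')}\le k/8$. By~\eqref{eqoneshotlower}, $\Mone_{m'}\ge t^2/32\asymp D^{7/3}/m'$.
\qed

\subsection{Proof of Theorem~\ref{thmlower}(b)}

The matrices of Example~\ref{exgroup} exist. For independent uniformly random subspaces, $\|\Phi_i^\top\Phi_j\|_2\le C\sqrt{(k+t)/n_0}$ with probability at least $1-e^{-t}$~\cite{vershynin2018}, and a union bound applies because $\log N\le2k$. The signals with only the first $r$ groups active and with Euclidean norm at most $\sqrt{rk}$ belong to $K$. Hence $\Mfull\gtrsim rk$. We write $y=(y_0,y_1,\dots,y_N)$, and likewise for $\theta$ and $g$.

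\smallskip
\noindent\textbf{Two-round sketch.} The first round measures $y_0$. We have
\begin{align*}
    \Phi_i^\top y_0=r^{-1}z_i+\Phi_i^\top g_0\,,\qquad z_i\defn x_i+\sum_{j\ne i}\Phi_i^\top\Phi_jx_j\,,\qquad\|z_i-x_i\|_2\le\sqrt k\,.
\end{align*}
Let $T_i\defn r^2(\|\Phi_i^\top y_0\|_2^2-k)$. With probability at least $1-e^{-L}\ge1-1/r$, we have for all $i$ that $\big|\|\Phi_i^\top g_0\|_2^2-k\big|\le C\sqrt{kL}$ and $|\langle z_i,\Phi_i^\top g_0\rangle|\le C\sqrt L\|z_i\|_2$. Note that $r^2\sqrt{kL}=k$ and $r^2L\le k$. On this event, there is thus a universal constant $c_1$ with
\begin{align*}
    \tfrac12\|z_i\|_2^2-c_1k\le T_i\le\tfrac32\|z_i\|_2^2+c_1k\qquad\text{for all }i\,.
\end{align*}
Let $\mathcal{I}\defn\{i\mid T_i>(c_1+6)k\}$. On the same event, each $i\in\mathcal{I}$ has $\|x_i\|_2>\sqrt k$, so that $|\mathcal{I}|\le r$, and each $i\notin\mathcal{I}$ has $\|x_i\|_2\le C\sqrt k$. If $|\mathcal{I}|>r$, we replace $\mathcal{I}$ by the empty set.

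The second round measures $y_i$ for $i\in\mathcal{I}$, for a total size of at most $n_0+rk\lesssim r^2k$. Set $\widehat x_i=y_i$ for $i\in\mathcal{I}$ and $\widehat x_i=0$ otherwise, and estimate $\theta_0$ by zero. The set $\mathcal{I}$ is independent of $g_1,\dots,g_N$, and $\|\theta_0\|_2^2\le k$. The risk is therefore at most
\begin{align*}
    k+rk+C\sqrt k\cdot r\sqrt k+\frac1r\cdot r^2k\le Crk=:D\,.
\end{align*}
We can take $m\asymp rD$ with $m\ge D$.

\smallskip
\noindent\textbf{One-shot sketches.} Activate one group chosen uniformly at random, with $x_i$ uniform on the sphere of radius $t=r\sqrt k/6$. As before, this prior is $(k/4,t/4)$-spread. The block $\theta_0$ has squared norm $t^2/r^2$, and the remaining coordinates have second moment $t^2I/(Nk)$. For $m'\le N$,
\begin{align*}
    \|\Exs\theta\theta^\top\|_{(m')}\le\frac{2t^2}{r^2}+\frac{2m't^2}{Nk}\le\frac{4t^2}{r^2}\le\frac k8\,.
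\end{align*}
By~\eqref{eqoneshotlower}, $\Mone_{m'}\ge t^2/32\asymp rD$. Since $D\asymp r^5L$, this is the claim.
\qed

\subsection{Proof of Proposition~\ref{propnonsym}}

Take unit vectors $\phi_1,\dots,\phi_N$ in dimension $n_0\asymp r^2\log N$ with $|\langle\phi_i,\phi_j\rangle|\le1/r$ for $i\ne j$. Let $\lambda\defn3r\sqrt{\log N}$, and let $K$ be the convex hull of the points $(\lambda\phi_i,\pm re_i)\in\real^{n_0}\times\real^N$. A point of $K$ has $\theta_0=\lambda\sum_i\alpha_i\phi_i$ and $|\theta_i|\le r\alpha_i$ for some probability vector $\alpha$.

The first round measures $y_0$. The projection of $y_0$ onto the convex hull of the vectors $\lambda\phi_i$ estimates $\theta_0$ with risk at most $4\lambda\,\Exs\max_i|\langle\phi_i,g_0\rangle|\lesssim r\log N$. With probability at least $1-1/r$, every $\widehat\alpha_i\defn\langle\phi_i,y_0\rangle/\lambda$ is within $2/r$ of $\alpha_i$. In that case, at most $r$ indices have $\widehat\alpha_i>3/r$, and all other indices have $|\theta_i|\le5$. The second round measures the former coordinates, provided that there are at most $r$ of them, and we estimate the others by zero. These $N$ coordinates contribute at most $r+5r+r^2/r$ to the risk.

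For the lower bound, choose a vertex of $K$ uniformly at random, and let $P$ be the projector onto a one-shot sketch. Given $i$ and $P$, the Kullback--Leibler divergence between the two signs is $2r^2\|P(0,e_i)\|_2^2$. Its average is at most $2r^2m'/N\le1/2$. By Pinsker's inequality, any estimate of the sign is wrong with probability at least $1/4$. The risk is therefore at least $r^2/4$.
\qed

\end{document}
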